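# A Voltmeter Budget Independent of Network Size for Linearized Optimal Power Flow with Per-Bus Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback optimization of a distribution network must protect every bus while measuring few of them. We bound the number of voltmeters required, in the linearized power flow model, in terms of the number $d$ of controllable set-points and the per-bus risk level $\beta\le1/2$ alone. For every network and every known load distribution under which the optimal power flow (OPF) problem is solvable, exact readings at $O((d/\beta)\ln(d/\beta))$ fixed buses allow a randomized controller to attain the expected cost of the full-information OPF, while each bus violates its limits with probability at most $\beta$. The cost and the operating region must be known to the controller but need not be convex. For small $\beta$, some radial feeders require $\Omega(d/\beta)$ voltmeters. For bounded convex problems in which the set-points move each voltage by at most $\Delta$, a greedy placement of $m$ voltmeters and a deterministic controller keep the conditional value at risk of each violation below $3d\Delta/(\beta m)$ at no extra expected cost. This is worst-case optimal up to a constant when $m\ge d/\beta$. Sensor noise and linearization errors are handled by a voltage margin. The results bound sensing, not computation.

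## I. Introduction

Distributed energy resources (DERs) can regulate the voltages of a distribution network if their set-points follow the changing loads. Online OPF controllers achieve this through voltage feedback [1], but most buses have no real-time meter. One response is to place a state estimator in the loop [2], [3]. Guo, Zhou, Zhao, Chen, Hug and Summers [3] combine a few voltmeters with load statistics and limit the risk at each bus through the conditional value at risk (CVaR), as in chance-constrained OPF [4]. They compare three voltmeters with perfect information numerically on a 37-node feeder, and they leave sensor deployment open. Their comparison raises the question studied here: *how many voltmeters does a controller need to operate as cheaply as one that sees the whole network, with a small risk at every bus?*

Existing work on sensor selection answers different questions. Greedy information criteria [5] and recent sampling bounds in Hilbert spaces [6] concern the accuracy of an estimate, relative to other designs of similar size. The methods of [7]–[9] select measurements that detect violations or certify their absence. Closest to our goal, Dobbe et al. [10] regress optimal set-points on limited data and choose the data by mutual information, and Kekatos et al. [11] select the meter data fed to an OPF solver. To our knowledge, no earlier result matches the full-information cost, for arbitrary load distributions, with a number of voltmeters independent of the network size. Accurate state estimation cannot deliver such a result, since $N$ independent voltages require $N$ voltmeters.

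Three tools from other fields come close. Constraint sampling [12]–[14] shows that a small random set of buses protects most other buses, but a fixed sample can leave particular buses exposed. With one set-point and one-sided limits, a good placement is an undominated committee in an election whose voters are load scenarios and whose candidates are buses. Such committees of size $O(1/\beta)$ exist [15]–[17], but this reduction needs the constraints to be totally ordered. Finally, the pinning lemma [18], [19] shows that, after a few observations, no single further observation says much about a target of finite entropy. An OPF solution is continuous, however, and it lies on the voltage limits, so rounding it can cause violations.

This paper answers the question up to a logarithmic factor, for the linearized model with known load statistics and exact readings.

1) *Voltmeter Budget:* With $d$ set-points, $O((d/\beta)\ln(d/\beta))$ fixed voltmeters and a randomized controller reproduce the distribution of any safe full-information dispatch, with violation probability at most $\beta$ at each bus (Theorem 1). The bound does not involve the number of buses, the topology, the line parameters or the load distribution, and no margin is used. The main new step confines the dispatch to a cell that has a short description and that each voltage limit rarely crosses (Lemma 2).

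2) *Severity of Violations:* If the set-points are bounded and move each voltage by at most $\Delta$, a greedy placement of $m$ voltmeters bounds the CVaR of each violation by $3d\Delta/(\beta(m+1))$. For convex problems the controller can be deterministic (Theorem 2).

3) *Lower Bounds:* On a family of radial feeders, the first bound is tight up to its logarithm for $\beta\le1/12$, and the second is tight up to a constant for $m\ge d/\beta$. A joint chance constraint on all buses admits no budget independent of the network size (Theorem 3).

Section II sets up the model and the controller. Section III gives the upper bounds and their online form, Section IV gives the lower bounds, and Section V concludes.

*Notation.* We write $[x]_+=\max\{x,0\}$, and signs take values in $\{-1,0,1\}$. Two numbers *compare alike* with $\theta$ if both are below, both equal to, or both above $\theta$. Entropy $\operatorname{Ent}(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are in nats. We set $\operatorname{CVaR}_\beta(Z)=\inf_\tau\{\tau+\mathbb E[Z-\tau]_+/\beta\}$. Constants hidden in $O(\cdot)$ are absolute.

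## II. Modelling and Problem Setup

### A. Network Modelling

Let $\mathcal N=\{1,\dots,N\}$ be the buses other than the substation, and let $u\in\mathbb R^d$ collect the controllable set-points. The voltage magnitudes are

$$v_i(u)=w_i+h_i^\top u,\qquad i\in\mathcal N. \tag{1}$$

The matrix $H$ with rows $h_i^\top$ is known, and $w\in\mathbb R^N$ is random. In the model $\mathbf v=\mathbf{Rp}+\mathbf{Xq}+\mathbf v_0$ of [3], $H$ consists of the columns of $[\mathbf R\ \mathbf X]$ for the controlled injections, and $w$ contains all other terms. We assume nothing about $H$, so meshed and multiphase linearizations are included.

The limits $v_i^{\min}\le v_i^{\max}$ define two affine functions,

$$f_i^+(u)=v_i(u)-v_i^{\max},\qquad f_i^-(u)=v_i^{\min}-v_i(u).$$

The size of the violation at bus $i$ is $\rho_i(u)=\max\{f_i^+(u),f_i^-(u),0\}$. A random set-point $Z$ has violation probability $V_i(Z)=\Pr\{\rho_i(Z)>0\}$.

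### B. Full-Information OPF

Let the random vector $Y_0$ contain what the operator knows without voltmeters, such as pseudo-measurements, prices and DER availability. It determines the cost $C(\cdot,Y_0)$ and the operating region $\mathcal X(Y_0)$. An operator who also knew $w$ would solve

$$(\mathcal P)\qquad \min_{u\in\mathcal X(Y_0)}C(u,Y_0)\quad\text{subject to}\quad\rho_i(u)=0,\ \ i\in\mathcal N.$$

A *reference dispatch* is any random vector $U\in\mathcal X(Y_0)$. It may depend on every load in the network. It is *safe* if $V_i(U)=0$ for all $i$. The main example is a measurable optimizer of $(\mathcal P)$.

**Assumption 1 (Known Statistics).** The joint law of $(Y_0,w,U)$ is known and is not affected by the controller. The function $C$ and the graph of $\mathcal X$ are Borel, and $C(U,Y_0)$ is integrable.

Assumption 1 is in force throughout. It allows correlated and heavy-tailed loads, nonconvex costs and discrete devices. It does not cover storage whose state depends on earlier decisions.

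### C. Posterior Dispatch

A voltmeter at bus $i$ reveals $w_i$, because the applied set-point is known. For a fixed placement $S\subseteq\mathcal N$, the controller observes $Y_S=(Y_0,w_S)$, where $w_S=(w_i)_{i\in S}$.

**Definition 1 (Posterior Dispatch).** The set-point $U_S$ is drawn, with independent randomness, from the conditional law of $U$ given $Y_S$.

This controller estimates the optimal decision directly, without forming a voltage estimate.

**Lemma 1 (Cost Preservation).** *For every $S$, almost surely $U_S\in\mathcal X(Y_0)$, and $C(U_S,Y_0)$ has the same law as $C(U,Y_0)$.*

*Proof.* The pairs $(Y_S,U_S)$ and $(Y_S,U)$ have the same law. ∎

The remaining task is to protect the unmetered buses.

## III. Voltmeter Budget and Its Online Implementation

### A. Chance Constraint Analysis

We first let a fully informed observer send the controller a short message $J$. We then remove the need for the message by adding voltmeters.

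**Lemma 2 (Localization).** *Let $0<\delta\le1/2$. There are a fixed set $S_0\subseteq\mathcal N$, a random variable $J$ with values in a finite set $\mathcal J$, and a set $Q\subseteq\mathbb R^d$ determined measurably by $(w_{S_0},J)$, such that:*

1. *$|S_0|=O((d/\delta)\ln(d/\delta))$ and $\ln|\mathcal J|=O(d\ln(d/\delta))$;*
2. *$U\in Q$;*
3. *for each $i\in\mathcal N$, with probability at least $1-3\delta$, both $f_i^+$ and $f_i^-$ have constant sign on $Q$.*

*Proof.* See Appendices A and B. ∎

The difficulty is that the slacks $|f_i^\pm(U)|$ may span arbitrarily many orders of magnitude, so a short message cannot report them. The proof uses three rounds of voltmeters. The first reduces the voltage limits to inequalities between ratios of at most $d+1$ slacks. The second, after taking logarithms, reduces these to comparisons of at most $d$ numbers with thresholds. The third brackets each of those numbers between two metered thresholds.

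The next lemma bounds the effect of guessing the message. It is a change of measure of the kind used to analyze posterior sampling [20].

**Lemma 3 (Removing the Message).** *Let $J$ take finitely many values, and let $U_{S,J}$ be drawn with independent randomness from the law of $U$ given $(Y_S,J)$. For every bus $i$ and Borel set $B\subseteq\mathbb R\times\mathbb R^d$,*

$$\sqrt{\Pr\{(w_i,U_S)\in B\}}\le\sqrt{\Pr\{(w_i,U_{S,J})\in B\}}+\sqrt{I(J;w_i\mid Y_S)}.$$

*Proof.* See Appendix C. ∎

**Theorem 1 (Voltmeter Budget).** *Consider model (1) under Assumption 1. For every reference dispatch $U$ and every $0<\beta\le1/2$, there is a fixed placement $S$ with*

$$|S|=O\!\left(\frac d\beta\ln\frac d\beta\right) \tag{2}$$

*such that the posterior dispatch has the same cost distribution as $U$ and*

$$\sqrt{V_i(U_S)}\le\sqrt{V_i(U)}+\sqrt\beta\qquad\text{for all }i\in\mathcal N. \tag{3}$$

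*In particular, if $U$ solves $(\mathcal P)$ almost surely, then $U_S$ attains the full-information expected cost and $V_i(U_S)\le\beta$ at every bus.*

*Proof.* Apply Lemma 2 with $\delta=\beta/12$, and start from $S=S_0$. While some bus has $I(J;w_i\mid Y_S)>\beta/4$, add it to $S$. This is the pinning argument of [18], [19]. Each addition lowers $\operatorname{Ent}(J\mid Y_S)$ by more than $\beta/4$, so there are at most $4\ln|\mathcal J|/\beta$ additions. This proves (2).

The triple $(Y_S,J,U_{S,J})$ has the same law as $(Y_S,J,U)$, and $(Y_S,J)$ determines $Q$. Hence $U_{S,J}\in Q$ almost surely. When $f_i^\pm$ have constant sign on $Q$, the set-point $U_{S,J}$ violates the limits of bus $i$ exactly when $U$ does. Thus $V_i(U_{S,J})\le V_i(U)+\beta/4$, and Lemma 3 gives

$$\sqrt{V_i(U_S)}\le\sqrt{V_i(U)+\beta/4}+\sqrt{\beta/4}\le\sqrt{V_i(U)}+\sqrt\beta.$$

The statement about the cost is Lemma 1. ∎

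**Remark 1 (Chance-Constrained Benchmarks).** The reference may itself take risks. If $V_i(U)\le\beta_0\le1/2$ and $0<\varepsilon\le1$, then choosing $\beta=\varepsilon^2\beta_0$ gives the same cost at risk $(1+\varepsilon)^2\beta_0$.

**Remark 2 (Scope).** Theorem 1 is an existence result. Its constant is not optimized, and it is informative only when $N$ is much larger than $d/\beta$, which is not the case for the test feeder of [3]. We make no claim about the cost of computing $S$ or of learning the conditional law.

### B. CVaR Analysis

We next control the size of the violations with an explicit greedy rule. Suppose that $U$ takes values in a bounded Borel set $\mathcal U$ on which $\|H(u-u')\|_\infty\le\Delta$.

For each $k\ge1$, partition $\mathcal U$ into $K_k$ Borel cells, within each of which $\|H(u-u')\|_\infty\le2^{-k}\Delta$. Let $J_k$ be the cell containing $U$. In the spirit of chained mutual information [21], define

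$$G_i(S)=\Delta\sum_{k\ge1}2^{-k}I(J_k;w_i\mid Y_S),\qquad \mathcal E=\Delta\sum_{k\ge1}2^{-k}\ln K_k.$$

The *greedy placement* starts from the empty set and adds a bus with the largest score $G_i(S)$, repeating this $m$ times. Among the $m+1$ sets visited, it returns one that minimizes $\max_iG_i(S)$.

**Theorem 2 (Severity of Violations).** *Consider model (1) under Assumption 1, with a safe reference $U\in\mathcal U$. The greedy placement has $|S|\le m$ and satisfies, for all $i$,*

$$\mathbb E\rho_i(U_S)\le\frac{\mathcal E}{m+1},\qquad\operatorname{CVaR}_\beta(\rho_i(U_S))\le\frac{\mathcal E}{\beta(m+1)}. \tag{4}$$

*The partitions can be chosen so that $\mathcal E\le3d\Delta$. If $\mathcal X(Y_0)$ is closed and convex and $C(\cdot,Y_0)$ is convex, then the deterministic dispatch $\mathbb E[U\mid Y_S]$ lies in $\mathcal X(Y_0)$, has expected cost at most that of $U$, and also satisfies (4).*

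*Proof.* See Appendix D. ∎

**Remark 3 (Many DERs on One Trunk).** The quantity $\mathcal E$ can be far below $d\Delta$. Consider a radial feeder in which $\mathbf R_{ij}$ and $\mathbf X_{ij}$ are the resistance and reactance shared by the paths to $i$ and $j$. Suppose that all DERs lie on one path from the substation, with resistance $\bar r$ and reactance $\bar x$. Let their injections satisfy $\sum_j|p_j|\le\bar p$ and $\sum_j|q_j|\le\bar q$, and take $\Delta=2(\bar r\bar p+\bar x\bar q)$.

Active power contributes $\sum_j\min\{r_i,r_j\}p_j$ to $v_i$, where $r_i$ is the resistance that the path to $i$ shares with the trunk. As a function of $r_i$, this is a difference of two concave $\bar p$-Lipschitz functions that vanish at zero. Reactive power is analogous. The convex $1$-Lipschitz functions on $[0,1]$ bounded by $1$ have uniform $\varepsilon$-covers of log-size $O(\varepsilon^{-1/2})$ [22]. We can therefore take $\ln K_k=O(2^{k/2})$, so $\mathcal E=O(\Delta)$ for any number of DERs.

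### C. Online Dispatch and Modelling Errors

Consider now a sequence $(Y_{0,t},w_t,U_t)$, $t=1,\dots,T$.

**Algorithm 1 (Online Posterior Dispatch)**

- **[S0]** Fix the placement $S$. Then repeat the following steps for $t=1,\dots,T$.
- **[S1]** Collect $Y_{0,t}$ and the voltages at the buses of $S$.
- **[S2]** Subtract the effect of the currently applied set-point to obtain $w_{S,t}$.
- **[S3]** Draw a set-point from the law of $U_t$ given $(Y_{0,t},w_{S,t})$, and apply it.

**Corollary 1 (Time-Varying Loads).** *Suppose that (1) and Assumption 1 hold at each time and that each $U_t$ is safe. There is one placement of size (2) for which Algorithm 1 preserves the cost distribution at every time, and the violation probability of each bus, averaged over time, is at most $\beta$.*

*Proof.* Choose $t$ uniformly at random, append it to $Y_0$, and apply Theorem 1. ∎

For the physical network, let $v_i^{\rm AC}(u)$ be the true voltage under the set-point $u$. Take the readings at a nominal set-point $u^0$ determined by $Y_0$, and redefine $w_i$ as the noisy reading minus $h_i^\top u^0$.

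**Corollary 2 (Noise and Linearization Errors).** *Suppose that for each $i$, with probability at least $1-\alpha$,*

$$|v_i^{\rm AC}(u)-w_i-h_i^\top u|\le\eta\quad\text{for all }u\in\mathcal X(Y_0). \tag{5}$$

*Suppose also that $U$ keeps every true voltage at least $2\eta$ inside its limits. Then a placement of size (2) preserves the cost distribution of $U$, and each true voltage violates its limits with probability at most $3\alpha+2\beta$.*

*Proof.* Apply Theorem 1 with the limits tightened by $\eta$. For these limits $V_i(U)\le\alpha$, so $V_i(U_S)\le2\alpha+2\beta$. A true violation requires either a violation of the tightened limits or a failure of (5). ∎

## IV. Worst-Case Feeders

Define a radial network $\mathcal F(d,k)$ as follows. The substation is held at $v^{\max}$ and feeds $d$ hubs. Each hub feeds $k$ leaves, and all lines have unit resistance. The lower limit is $v^{\min}=v^{\max}-\Delta$, and $Y_0$ is constant.

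A DER at hub $g$ curtails $u_g\in[0,\Delta]$, which lowers every voltage of that branch by $u_g$. The cost is $\sum_gu_g^2$.

Each branch independently has a *surge* with probability $1/2$. In a surge, a uniformly chosen leaf injects $\Delta$ and the hub consumes an extra $\Delta$. That leaf has $w_i=v^{\max}+\Delta$, and every bus without a surge has $w_i=v^{\max}$. The optimizer of $(\mathcal P)$ sets $u_g=\Delta$ on the surging branches and $u_g=0$ elsewhere, at expected cost $d\Delta^2/2$.

**Theorem 3 (Lower Bounds).** *On $\mathcal F(d,k)$, consider any fixed placement $S$ and any possibly randomized controller based on $Y_S$ whose expected cost is at most $d\Delta^2/2$.*

1. *Let $\beta\le1/12$ and $k=\lfloor1/(12\beta)\rfloor$. If every bus has violation probability at most $\beta$, then $|S|>d/(48\beta)$.*
2. *Let $0<\beta<1$, $m\ge d/\beta$ and $k=\lceil2m/d\rceil$. If $|S|\le m$, then some bus has $\operatorname{CVaR}_\beta(\rho_i)>d\Delta/(36\beta m)$.*
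3. *Let $d=1$. If $|S|\le(N-1)/2$, then the probability that at least one bus violates its limits is at least $1/12$.*

*Proof.* See Appendix E. ∎

Part 3 shows that the per-bus form of the risk constraints is essential to Theorem 1.

## V. Conclusions

In the linearized model with known statistics and per-bus chance constraints, the worst-case number of voltmeters needed to attain the full-information OPF cost is $d/\beta$ up to a logarithmic factor, for $\beta\le1/12$. It does not grow with the network, even when most voltages cannot be estimated. With $m\ge d/\beta$ voltmeters, the worst-case CVaR of a violation has exact order $d\Delta/(\beta m)$. It remains open whether the logarithm in (2) is necessary, whether the placement and controller can be learned efficiently from data, and whether the margin in Corollary 2 can be removed for noiseless AC power flow.

## References

[1] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, vol. 9, 2018.

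[2] M. Picallo, S. Bolognani, and F. Dörfler, "Closing the loop: Dynamic state estimation and feedback optimization of power grids," arXiv:1909.02753, 2019.

[3] Y. Guo, X. Zhou, C. Zhao, L. Chen, G. Hug, and T. H. Summers, "An online joint optimization-estimation architecture for distribution networks," arXiv:2203.11327, 2022.

[4] E. Dall'Anese, K. Baker, and T. Summers, "Chance-constrained AC optimal power flow for distribution systems with renewables," *IEEE Trans. Power Syst.*, vol. 32, 2017.

[5] Q. Li, T. Cui, Y. Weng, R. Negi, F. Franchetti, and M. D. Ilić, "An information-theoretic approach to PMU placement in electric power systems," arXiv:1201.2934, 2012.

[6] S. Neumayer and T. Ullrich, "A sharp bound for sampling widths in the uniform norm: Kernel D-optimal designs and oversampling," arXiv:2609.15556, 2026.

[7] P. Buason, S. Misra, S. Talkington, and D. K. Molzahn, "A data-driven sensor placement approach for detecting voltage violations in distribution systems," *Electr. Power Syst. Res.*, 2024.

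[8] J. Chen and L. A. Roald, "Real-time assessment of distribution grid security through adaptive smart meter measurements," arXiv:2608.04253, 2026.

[9] P. Zhang, L. Roald, and M. K. Singh, "Optimal measurement selection for certifiable voltage monitoring in power distribution systems," arXiv:2609.28785, 2026.

[10] R. Dobbe, O. Sondermeijer, D. Fridovich-Keil, D. Arnold, D. Callaway, and C. Tomlin, "Towards distributed energy services: Decentralizing optimal power flow with machine learning," arXiv:1806.06790, 2018.

[11] V. Kekatos et al., "Solving optimal power flow on a data-budget: Feature selection on smart meter data," arXiv:2502.06683, 2025.

[12] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, vol. 102, 2005.

[13] K. L. Clarkson, "New applications of random sampling in computational geometry," *Discrete Comput. Geom.*, vol. 2, 1987.

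[14] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[15] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[16] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang, "Six candidates suffice to win a voter majority," arXiv:2411.03390, 2024.

[17] T. Nguyen, H. Song, and Y.-S. Lin, "A few good choices," arXiv:2506.22133, 2025.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[20] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[21] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *Proc. NeurIPS*, 2018.

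[22] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[23] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," *ACM Trans. Econ. Comput.*, vol. 8, 2020.

[24] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

## Appendix

### A. Two Selection Lemmas

Choices among finitely many alternatives are made in a fixed order, so all objects constructed below are measurable. The first lemma combines the sampling argument of [14] with the minimax construction of stable lotteries [15], [23].

**Lemma 4.** *Let "$A$ covers $i$" be a random relation between sets $A\subseteq\mathcal N$ and buses $i$, and let $b\ge1$. Suppose that in every outcome:*

*(a) a superset of $A$ covers every bus that $A$ covers;*

*(b) every $A$ has a subset of size at most $b$ that covers every member of $A$.*

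*For $0<\delta<1$ there is a fixed set $S$ with*

$$|S|\le\frac{4b}{\delta}\left\lceil\log_2\frac{2b}\delta\right\rceil \tag{6}$$

*such that for each $i$, with probability at least $1-\delta$, some set $B$ covers $i$ and $S$ covers every member of $B$.*

*Proof.* Put $m=\lfloor4b/\delta\rfloor$. Draw $i_0,\dots,i_m$ independently from any distribution on $\mathcal N$, and independently of the relation. By (a) and (b), at most $b$ of these entries fail to be covered by the other $m$ entries. By symmetry,

$$\Pr\{\{i_1,\dots,i_m\}\text{ does not cover }i_0\}\le\frac b{m+1}\le\frac\delta4.$$

Apply the minimax theorem to the finite game with payoff $\Pr\{A\text{ does not cover }i\}$. It gives a distribution $D$ on sets of size at most $m$ such that, for every $i$, an independent $A\sim D$ fails to cover $i$ with probability at most $\delta/4$.

For each outcome of the relation, let $L$ be the set of buses that $A\sim D$ covers with probability at least $1/2$. Markov's inequality gives $\Pr\{i\notin L\}\le\delta/2$ for each $i$. By (b), some $B\subseteq L$ with $|B|\le b$ covers every member of $L$.

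Let $S$ be the union of $r=\lceil\log_2(2b/\delta)\rceil$ independent draws from $D$. By (a), $S$ fails to cover some member of $B$ with probability at most $b2^{-r}\le\delta/2$. Fix a realization of $S$ for which this failure has probability at most $\delta/2$. This realization does not depend on $i$, and a union bound finishes the proof. ∎

An *item* is a pair $(a,s)$ consisting of a vector $a\in\mathbb R^n$ and a weight $s\ge0$. A family of items $(a_j,s_j)$ *$\kappa$-spans* $(a,s)$ if there are coefficients $c_j$ with

$$a=\sum_jc_ja_j,\qquad\sum_j|c_j|s_j\le\kappa s.$$

The factors $\kappa$ multiply when such expansions are substituted into one another.

**Lemma 5.** *Suppose that each bus holds a finite random list of items in $\mathbb R^n$. There are a fixed set $S$ satisfying (6) with $b=n$, and a random family of items held by $S$ whose vectors are linearly independent, with the following property. For each $i$, with probability at least $1-\delta$, the family $n^3$-spans all items of $i$.*

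*Proof.* Every finite family has a subfamily with independent vectors that $n$-spans all its members. This is the maximal-volume construction of a barycentric spanner [24]. For $\varepsilon>0$, choose from the vectors $a/(s+\varepsilon)$ a basis of their span with maximal volume. By Cramer's rule, each member has an expansion $a=\sum_jc_ja_j$ with $|c_j|(s_j+\varepsilon)\le s+\varepsilon$. One subfamily is chosen along a sequence $\varepsilon\to0$, and for it $|c_j|s_j\le s$ for every $j$.

Say that $A$ covers $i$ if the items of $A$ together $n$-span each item of $i$. Condition (a) is clear, and the previous paragraph gives (b) with $b=n$. Take $S$ from Lemma 4, and extract the above subfamily from the items of $S$. On the event in Lemma 4, three substitutions express each item of $i$ with factor $n^3$. ∎

### B. Proof of Lemma 2

Put $n=d+1$, $M=3n^4$ and

$$\Gamma=\{\ell/M,\ M/\ell:\ \ell=1,\dots,M\}.$$

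Suppose that two positive numbers compare alike with every element of $\Gamma$. Then so do their reciprocals. Moreover, if one of the numbers is at most $1$, they differ by at most $1/M$.

**Sign stability.** Let $t,t'$ be real vectors of the same length, at most $n$, with the same entrywise signs. Suppose that

$$\sum_j|t_j|\le(2n^3+1)\Big|\sum_jt_j\Big|. \tag{7}$$

If $t\ne0$, suppose also that for some index $k$ maximizing $|t_k|$, called the *pivot*,

$$\Big|\,|t'_j/t'_k|-|t_j/t_k|\,\Big|\le1/M\quad\text{for all }j. \tag{8}$$

Then $\sum_jt_j$ and $\sum_jt'_j$ have the same sign. This is trivial if $t=0$. Otherwise $\sum_jt_j/|t_k|$ has modulus at least $1/(2n^3+1)$, and it differs from $\sum_jt'_j/|t'_k|$ by at most $n/M=1/(3n^3)$, which is smaller.

**1) From voltage limits to ratios.** Bus $i$ holds one item for each $f\in\{f_i^+,f_i^-\}$. Its vector lists the $n$ coefficients of $f$, including the constant term, and its weight is $|f(U)|$.

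Lemma 5 gives a fixed set $S_1$ and linearly independent functions $g_1,\dots,g_p$, $p\le n$, belonging to buses of $S_1$. On an event $E_i^1$ of probability at least $1-\delta$, both functions of bus $i$ satisfy

$$f=\sum_jc_jg_j,\qquad\sum_j|c_jg_j(U)|\le n^3|f(U)|. \tag{9}$$

The message $J_1$ names each $g_j$, by its bus and its limit, and gives the sign of $g_j(U)$. Let $Q_1$ be the set of points $u$ at which the $g_j$ have these signs.

Whether or not $E_i^1$ occurs, consider each $f\in\{f_i^+,f_i^-\}$ that lies in the span of the $g_j$, with its unique coefficients $c_j$. For each $\gamma\in\Gamma$ and each pair $j\ne k$ with $c_jg_j(U)\ne0$ and $c_kg_k(U)\ne0$, define on $Q_1$

$$\varphi(u)=\ln|g_j(u)|-\ln|g_k(u)|+\ln\frac{|c_j|}{\gamma|c_k|}. \tag{10}$$

Call these the *ratio functions* of bus $i$. They are indexed by at most $4n^2M$ tuples $(\pm,j,k,\gamma)$ and are determined by $(w_i,w_{S_1},J_1)$.

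*Claim 1.* Suppose that $E_i^1$ occurs, that $u\in Q_1$, and that every ratio function of $i$ has the same sign at $u$ as at $U$. Then so do $f_i^+$ and $f_i^-$.

To prove this, take $t_j=c_jg_j(U)$ and $t'_j=c_jg_j(u)$. Their signs agree, and (9) gives (7). For distinct nonzero terms, (10) shows that $|t_j/t_k|$ and $|t'_j/t'_k|$ compare alike with all of $\Gamma$. This gives (8), so sign stability applies.

**2) From ratios to thresholds.** Bus $i$ now holds one item for each of its ratio functions (10). The vector is $e_j-e_k$, where $e_1,\dots,e_n$ are the coordinate vectors, and the weight is $|\varphi(U)|$. Lemma 5 gives a fixed set $S_2$ and ratio functions $\psi_1,\dots,\psi_r$ of buses in $S_2$. Number them so that $z_l:=|\psi_l(U)|$ is nondecreasing in $l$.

The vectors of the $\psi_l$ are independent, so they form the edges of a forest on $\{1,\dots,n\}$. In particular $r\le n-1$. A vector $e_j-e_k$ in their span is the signed sum of the edges along a path, and this expansion is unique. Therefore each ratio function whose vector lies in the span satisfies

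$$\varphi=\tau+\sum_l\sigma_l\psi_l\ \text{ on }Q_1,\qquad\sigma_l\in\{-1,0,1\}, \tag{11}$$

where $\tau$ does not depend on $u$. On an event $E_i^2$ of probability at least $1-\delta$, every ratio function of $i$ has such an expansion, with

$$\sum_l|\sigma_l|z_l\le n^3|\varphi(U)|. \tag{12}$$

The message $J_2$ names $\psi_1,\dots,\psi_r$ in order and gives their signs at $U$. For each $l<r$ with $z_l>0$, it also gives the integer

$$\big\lceil nM\,|\psi_l(U)/\psi_{l+1}(U)|\big\rceil\in\{1,\dots,nM\}.$$

Let $Q_2$ be the set of points of $Q_1$ that produce the same signs and integers. For $u\in Q_2$, each consecutive ratio lies in $(0,1]$ and is within $1/(nM)$ of its value at $U$. A product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Hence

$$\Big|\,|\psi_l(u)/\psi_{l'}(u)|-z_l/z_{l'}\Big|\le1/M\qquad(l\le l',\ z_{l'}>0). \tag{13}$$

This includes the case $z_l=0$, in which $\psi_l(u)=0$.

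The *thresholds* of bus $i$ are the numbers $\gamma'|\tau|$, where $\gamma'\in\Gamma$ and $\tau\ne0$ is the constant in an expansion (11) of a ratio function of $i$. They are indexed by at most $8n^2M^2$ tuples and are determined by $(w_i,w_{S_1\cup S_2},J_1,J_2)$.

*Claim 2.* Suppose that $E_i^2$ occurs, that $u\in Q_2$, and that for every $l$ the numbers $|\psi_l(u)|$ and $z_l$ compare alike with every threshold of $i$. Then every ratio function of $i$ has the same sign at $u$ as at $U$.

To prove this, let $t$ and $t'$ list the terms of (11) at $U$ and at $u$. There are at most $n$ terms, and their signs agree. By (11) and (12), $|\tau|\le(n^3+1)|\varphi(U)|$, so (7) holds. Assume $t\ne0$. If $\tau\ne0$, then $|\psi_l(u)|/|\tau|$ and $z_l/|\tau|$ compare alike with all of $\Gamma$.

If $\tau$ is a term of largest modulus, take it as the pivot, and (8) follows from these comparisons. Otherwise take as the pivot the last $l$ with $\sigma_l\ne0$. Then (13) gives (8) for the other $\psi$-terms. For the term $\tau$, (8) is trivial if $\tau=0$, and it follows by taking reciprocals if $\tau\ne0$. Sign stability proves the claim.

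**3) Bracketing the thresholds.** Say that $A$ covers $i$ if, for every $l$ and every threshold $\theta$ of $i$, some bus of $A$ has a threshold in the closed interval between $z_l$ and $\theta$.

Condition (a) of Lemma 4 is clear. Condition (b) holds with $b=2n$: for each $l$, keep a bus with the largest threshold at most $z_l$ and a bus with the smallest threshold at least $z_l$, when these exist. Moreover, if $B$ covers $i$ and $A$ covers every member of $B$, then $A$ covers $i$. Lemma 4 therefore gives a fixed set $S_3$ that covers each $i$ on an event $E_i^3$ of probability at least $1-\delta$.

For each $l$, the message $J_3$ names these two nearest thresholds among those of $S_3$, when they exist, and states whether they equal $z_l$. Let $Q$ be the set of $u\in Q_2$ such that, for every $l$, the numbers $|\psi_l(u)|$ and $z_l$ compare alike with the thresholds named for $l$.

Suppose that $E_i^3$ occurs and $u\in Q$. For any $l$ and any threshold $\theta$ of $i$, a named threshold $\theta'$ lies between $z_l$ and $\theta$. If $\theta'=z_l$, then $|\psi_l(u)|=z_l$. Otherwise $|\psi_l(u)|$ and $z_l$ lie strictly on the same side of $\theta'$, and hence of $\theta$. In both cases they compare alike with $\theta$.

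**4) Conclusion.** Put $S_0=S_1\cup S_2\cup S_3$ and $J=(J_1,J_2,J_3)$. The pair $(w_{S_0},J)$ determines, in turn, the functions $g_j$, the functions $\psi_l$, the named thresholds and the set $Q$. By construction $U\in Q$.

The event $E_i^1\cap E_i^2\cap E_i^3$ has probability at least $1-3\delta$. On it, step 3, Claim 2 and Claim 1 show that $f_i^\pm$ have constant sign on $Q$.

Finally, (6) gives $|S_0|=O((n/\delta)\ln(n/\delta))$. The message contains at most $4n$ names, each with at most $8n^2M^2|S_0|+1$ possible values, counting "none". It also contains at most $n$ integers bounded by $nM$ and $O(n)$ signs and flags. Thus $\ln|\mathcal J|=O(n\ln(n/\delta))$. Since $n\le2d$ and $\delta\le1/2$, the stated bounds follow. ∎

### C. Proof of Lemma 3

Let $P$ be the law of $(J,w_i,Y_S)$. Let $P'$ be the law obtained by replacing $J$ with a fresh draw from its conditional law given $Y_S$. The Kullback–Leibler divergence $\mathrm{KL}(P\|P')$ equals $I(J;w_i\mid Y_S)$.

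Apply the following random map to both laws. Given $(j,x,y)$, draw $u$ from the law of $U$ given $J=j$ and $Y_S=y$, and report whether $(x,u)\in B$.

Under $P$, the report is positive with probability $a=\Pr\{(w_i,U_{S,J})\in B\}$. Under $P'$, the point $u$ has the law of $U$ given $Y_S$ and is conditionally independent of $w_i$. The probability is therefore $a'=\Pr\{(w_i,U_S)\in B\}$. Data processing and the inequality $\ln x\ge2(1-x^{-1/2})$ give

$$
\begin{aligned}
I(J;w_i\mid Y_S)&\ge a\ln\frac a{a'}+(1-a)\ln\frac{1-a}{1-a'}\\
&\ge\big(\sqrt a-\sqrt{a'}\big)^2+\big(\sqrt{1-a}-\sqrt{1-a'}\big)^2.
\end{aligned}
$$

Dropping the last term proves the lemma. ∎

### D. Proof of Theorem 2

Write $t_k=2^{-k}\Delta$. The draw $U_{S,J_k}$ lies in the same cell as $U$, and $U$ is safe. Hence $\rho_i(U_{S,J_k})\le t_k$ almost surely, and Lemma 3 gives

$$\Pr\{\rho_i(U_S)>t_k\}\le I(J_k;w_i\mid Y_S).$$

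Since $\rho_i(U_S)\le\Delta$ and $t_{k-1}-t_k=t_k$,

$$\mathbb E\rho_i(U_S)=\int_0^\Delta\Pr\{\rho_i(U_S)>t\}\,dt\le G_i(S).$$

We may assume $\mathcal E<\infty$. The potential $\Phi(S)=\sum_kt_k\operatorname{Ent}(J_k\mid Y_S)$ lies in $[0,\mathcal E]$ and satisfies $\Phi(S)-\Phi(S\cup\{i\})=G_i(S)$. The largest scores at the $m+1$ greedy sets therefore sum to at most $\mathcal E$. This proves the first bound in (4). Taking $\tau=0$ in the definition of CVaR gives the second.

The set $H\mathcal U$ lies in a sup-norm ball of radius $\Delta$ within a space of dimension at most $d$. By volume comparison, it has a $t_k/2$-net with at most $(1+2^{k+2})^d$ points. Partitioning by the nearest net point gives

$$\mathcal E\le d\Delta\sum_{k\ge1}2^{-k}\big((k+2)\ln2+2^{-k-2}\big)=d\Delta\Big(4\ln2+\frac1{12}\Big)\le3d\Delta.$$

Finally, $\mathbb E[U\mid Y_S]=\mathbb E[U_S\mid Y_0,w]$. In the convex case this point lies in $\mathcal X(Y_0)$. Jensen's inequality, applied to $C(\cdot,Y_0)$ and to the convex function $\rho_i$, gives the remaining claims. ∎

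### E. Proof of Theorem 3

We first show that

$$|S|\le dk/2\quad\Longrightarrow\quad\max_i\mathbb E\rho_i>\frac{\Delta}{12k}. \tag{14}$$

Put $\theta=2k\max_i\mathbb E\rho_i/\Delta$. We may assume $\theta<1$. A leaf $i$ of branch $g$ satisfies

$$\mathbb E\rho_i=\frac1{2k}\,\mathbb E[\Delta-u_g\mid\text{surge at }i].$$

By Jensen's inequality, $\mathbb E[u_g^2\mid\text{surge at }i]\ge\Delta^2(1-\theta)^2$. Every branch therefore has expected cost at least $\Delta^2(1-\theta)^2/2$.

If branch $g$ has an unmetered leaf, the readings have the same law under a surge at that leaf as under no surge in $g$. Such a branch has expected cost at least $\Delta^2(1-\theta)^2$. At least $d/2$ branches are of this kind, so

$$\tfrac34d\Delta^2(1-\theta)^2\le\tfrac12d\Delta^2.$$

Thus $\theta\ge1-\sqrt{2/3}>1/6$, which proves (14).

1) Since $\rho_i\le\Delta$, the chance constraints give $\mathbb E\rho_i\le\beta\Delta\le\Delta/(12k)$. By (14), $|S|>dk/2\ge d/(48\beta)$.

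2) Here $m\le dk/2$ and $k\le3m/d$. A bus can violate its limits only during its own surge, so $\Pr\{\rho_i>0\}\le1/(2k)\le\beta$. Consequently $\operatorname{CVaR}_\beta(\rho_i)=\mathbb E\rho_i/\beta$, and (14) gives the claim.

3) Here $N=k+1$, so at most half of the leaves are metered. With probability at least $3/4$ no surge is seen. Let $a$ be the probability that the controller then chooses $u_1=\Delta$. The cost bound gives $\tfrac34a\le\tfrac12$, so $a\le2/3$. An unseen surge occurs with probability at least $1/4$, and it causes a violation with conditional probability $1-a\ge1/3$. ∎
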